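# Minimax Randomized Transmission and the Exact Threshold for Leader-Following Consensus under Causal Jamming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leader-following consensus of unstable linear agents is studied under jamming attacks that are limited in average duration but not in frequency. The attackers see all past transmission attempts, and packets are instantaneous and unquantized. The attempt times on each channel obey a constraint such as a minimum spacing, a quota per slot, or a token bucket. We treat every regular constraint that bounds the number of attempts and is preserved when attempts are deleted. We show that a Poisson process conditioned on the constraint minimizes the worst-case probability of losing all packets in an interval, up to a factor polynomial in the allowed number of attempts and the inverse duty ratio. For periodic constraints with finite memory, this gives the optimal outage exponent as a Legendre transform. When each channel has its own attack budget, $p$th moment consensus at a rate independent of the attackers' burst allowance is achievable if and only if $p$ times the spectral abscissa of the agents is below the minimum cut of these exponents. With at most one attempt per slot of length $\Delta$ and duty ratio $\rho$, the exponent is $(\ln(1/\rho)-1+\rho)/\Delta$, and it is attained by skipping each slot with probability $\rho$. Transmitting at a uniformly random time in every slot gives exponent zero once $\rho\ge 1/2$.

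## 1 Introduction

Wireless links allow vehicles, robots, and sensors to coordinate without fixed infrastructure. They also allow an attacker to interrupt this coordination with a simple radio transmitter (Xu et al., 2005). When the agents are unstable, the damage caused by an interruption grows exponentially with its length. It is therefore important to know how unlikely long interruptions can be made.

The attack model of De Persis and Tesi (2015) bounds both the fraction $\rho$ of jammed time and the frequency $f$ at which jamming is switched on. For transmissions with period $\Delta$, Feng and Tesi (2017) showed that a predictor stabilizes any stabilizable linear plant if $\rho+f\Delta<1$. Senejohnny et al. (2018) obtained a condition of the same type for consensus. The duration bound reflects the attacker's energy. The frequency bound is needed because predictable transmissions can be destroyed by pulses of zero total length.

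Cetinkaya et al. (2020) removed the frequency bound by randomization. In their protocol, each agent transmits once per slot at a uniformly distributed time. They proved almost sure practical consensus of single integrators for every $\rho<1$, against deterministic attacks and against one attack that reacts to observed transmissions. Their work raises two questions. What is the best way to randomize against an attacker who listens? How much instability can the best protocol tolerate?

Both questions depend on a limit on transmissions, since a sufficiently fast Poisson clock achieves any desired outage exponent. A hard limit, however, makes the schedule partly predictable. After an attempt, the attacker may know that the transmitter has to pause, and can save energy during the pause.

We answer both questions for instantaneous, unquantized packets and attackers who see all past attempts. The timing constraints are closed under deletion of attempts and satisfy a mild regularity condition. For the infinite-horizon results they are also periodic with finite memory, and decay rates are required to hold for every burst allowance of the attacker.

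First, we show that a Poisson process conditioned on the constraint is minimax for the outage probability, up to a polynomial factor (Theorem 3.3). The matching attack does not need to know the protocol, and acknowledgments do not help against it. The optimal outage exponent is
$$R(\rho)=\sup_{\mu\ge0}\{\psi(\mu)-\rho\mu\},$$
where $\psi$ is the pressure of the constraint in the sense of statistical mechanics (Theorem 3.5).

Second, when each channel has its own attack budget, we show that $p$th moment leader-following consensus is achievable if and only if $p\alpha$ is below the minimum cut of these exponents (Theorem 4.2). Here $\alpha$ is the spectral abscissa of the agents. For one attacker who jams all channels together, we find the threshold for polling networks, and for point-to-point networks with slotted, preplanned schedules (Theorem 4.3).

The proofs use a correspondence between causal attacks and laws of point processes. One direction is the classical likelihood formula (Brémaud, 1981). Shende and Wagner (2022) used it in source coding to extend the covering problem of Lapidoth et al. (2015), where the law of the points is given. In the other direction, we construct an attack that performs equally well, after a charge for energy, against all feasible schedules. This equalization idea comes from universal coding (Shtarkov, 1987). Two further facts make the attack admissible. Closure under deletion keeps its jamming probabilities at most one, and a random choice of one parameter enforces the energy budget at polynomial cost.

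For independent packet losses, cut conditions for estimation over networks are due to Gupta et al. (2009). We use their rule of forwarding the most recent data, together with a predictor as in Feng and Tesi (2017). Randomized access under jamming has also been studied in slotted models, where timing within a slot plays no role (Richa et al., 2010; Banerjee and Ulukus, 2022). Xiao and Sun (2018) solved a game in which the jammer chooses how long to delay each update. To our knowledge, the minimax outage exponent in continuous time was not known for any of the constraints named above.

Section 2 formulates the problem. Section 3 solves the timing game on one channel, and Section 4 derives the consensus thresholds. Section 5 gives numerical examples, and Section 6 concludes.

We write $\mathbb N$ and $\mathbb N_0$ for the positive and nonnegative integers, $|S|$ for Lebesgue measure, and $\#F$ for cardinality. The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$. Probability, expectation, and indicators are denoted by $\mathbb P$, $\mathbb E$, and $\mathbb 1$. We set $0^0=1$.

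## 2 Leader-Following Consensus Under Causal Jamming Attacks

Consider a leader, labeled $0$, and $n\ge1$ followers. Let $\mathcal V\triangleq\{0,\dots,n\}$. The states $x^i(t)\in\mathbb R^{n_x}$ satisfy
$$\dot x^0=Ax^0+w^0,\qquad \dot x^i=Ax^i+Bu^i+w^i,\quad i=1,\dots,n. \tag{1}$$
The pair $(A,B)$ is stabilizable, and the disturbances are bounded and measurable. The largest real part of an eigenvalue of $A$ is denoted by $\alpha$, and we assume $\alpha\ge0$. Each agent knows the time and measures only its own state.

### 2.1 Channels and Timing Constraints

There is a finite set $\mathcal C$ of *channels*. A channel $c$ has an owner in $\mathcal V$ and a set $\mathcal E_c$ of directed links, each incident with the owner. The owner chooses the attempt times and learns the outcome of each attempt. If an attempt is not jammed, then for every $(i,j)\in\mathcal E_c$, agent $j$ instantly receives a message of arbitrary content from agent $i$. A jammed attempt is noticed only by the owner.

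This covers single links, local broadcast, and polling of all neighbors as in Cetinkaya et al. (2020). Information travels only along the listed links. If polling requests are themselves to carry information, the reverse links must be listed too.

A *timing constraint* is a family $\mathcal S$ of finite subsets of $(0,\infty)$. A set of attempt times is called a *schedule*, and it is *feasible* if all its finite subsets belong to $\mathcal S$. For $L>0$ and $k\in\mathbb N$, let
$$S_k(L)\triangleq\{(t_1,\dots,t_k):0<t_1<\dots<t_k\le L,\ \{t_1,\dots,t_k\}\in\mathcal S\}.$$

**Assumption 2.1.** There exist $\Delta>0$, $N_0\in\mathbb N$, and $g\in\mathbb N_0$ such that the constraint $\mathcal S$ of each channel has the following properties.

1. The empty set belongs to $\mathcal S$, and so does every subset of a member of $\mathcal S$.
2. Each member has at most $N_0$ points in each slot $(l\Delta,(l+1)\Delta]$. Each $S_k(L)$ is a Borel set whose boundary has measure zero.
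3. A finite set $\sigma\subset(0,\infty)$ belongs to $\mathcal S$ if and only if $\sigma+\Delta$ does.
4. If $\sigma,\sigma'\in\mathcal S$, $\sigma\subset(0,l\Delta]$, and $\sigma'\subset((l+g)\Delta,\infty)$ for some $l\in\mathbb N$, then $\sigma\cup\sigma'\in\mathcal S$.

Quotas per slot, minimum spacings, sliding-window limits, and token buckets all satisfy this assumption. Different channels may have different constraints.

A *protocol* consists of measurable causal rules for the attempts, messages, and inputs. Each agent may use its own state history, its received messages, the outcomes of its earlier attempts, and a random seed $\xi$ shared by the agents. The rules must produce feasible schedules and well-defined trajectories whichever attempts are blocked. Schedules are *preplanned* if they depend only on $\xi$.

### 2.2 Causal Jamming Attacks

An attempt on channel $c$ at time $t$ is blocked if $a_c(t)=1$, where $a_c(t)\in\{0,1\}$. The attack is *causal* if $a_c(t)$ is a measurable function of $t$, of the attempts on all channels strictly before $t$, and of a random element $\zeta$ independent of $\xi$. This function may be chosen with full knowledge of the protocol, the initial states, and the disturbances. Thus the attackers may cooperate, but they cannot react to an attempt at the instant it is made.

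**Assumption 2.2.** For given $\rho_c\in(0,1)$ and some $\kappa\ge0$, almost surely,
$$\int_s^t a_c(r)\,dr\le\kappa+\rho_c(t-s),\qquad 0\le s\le t,\quad c\in\mathcal C. \tag{2}$$

This is the duration condition of De Persis and Tesi (2015). We call $\rho_c$ the duty ratio and $\kappa$ the burst allowance. As in that work, we let $\kappa$ affect the gain of the closed loop but not its convergence rate.

**Definition 2.3.** Let $p\ge1$. A protocol achieves *$p$th moment consensus* if there is $\lambda>0$ such that, for every $\kappa\ge0$, there is $C<\infty$ with
$$\mathbb E\big[\|x^i(t)-x^0(t)\|^p\big]\le C\big(e^{-\lambda t}\|x(0)\|^p+\|w\|_\infty^p\big) \tag{3}$$
for all $i$, all $t\ge0$, all initial states and disturbances, and all causal attacks satisfying (2). Here $x$ and $w$ are the stacked states and disturbances.

## 3 Minimax Transmission Protocol for a Single Channel

We drop the channel index when only one channel is involved. A channel is in *outage* on an interval if it has no successful attempt there.

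### 3.1 Gibbs Schedules

Define the partition function
$$Z_L(\mu)\triangleq1+\sum_{k\ge1}\mu^k|S_k(L)|,\qquad\mu\ge0. \tag{4}$$
If feasible schedules have at most $N$ points in $(0,L]$, then $k!\le N^k$ for $k\le N$ gives
$$Z_L(\mu)\le\sum_{k=0}^N\frac{(\mu L)^k}{k!}\le\sum_{k=0}^N\frac{(N\mu L)^k}{(k!)^2}\le e^{2\sqrt{N\mu L}}. \tag{5}$$

**Definition 3.1 (Gibbs schedule).** The Gibbs schedule on $(0,L]$ with parameter $\mu$ is a Poisson process of rate $\mu$ on $(0,L]$ conditioned to belong to $\mathcal S$. It is empty with probability $1/Z_L(\mu)$ and has density $\mu^k/Z_L(\mu)$ on $S_k(L)$.

We call a random finite schedule *$(\mu,h)$-flat* if it is empty with probability at most $h$ and, for every $k\ge1$, its law on increasing $k$-tuples has a density bounded by $h\mu^k$. The Gibbs schedule is $(\mu,1/Z_L(\mu))$-flat. The next lemma shows that flat schedules are expensive to block.

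**Lemma 3.2.** *Let the channels $c\in\mathcal D\subseteq\mathcal C$ use $(\mu_c,h_c)$-flat schedules on $(0,L]$. Suppose these schedules are mutually independent, and jointly independent of $\zeta$ and the remaining schedules. For any causal attack, with $J_c\triangleq\int_0^La_c(t)\,dt$,*
$$\mathbb E\Big[\mathbb 1[\text{all }c\in\mathcal D\text{ are in outage on }(0,L]]\;e^{-\sum_{c\in\mathcal D}\mu_cJ_c}\Big]\le\prod_{c\in\mathcal D}h_c. \tag{6}$$

The proof is in Appendix A.

### 3.2 Finite-Horizon Analysis

Our first main result determines the value of the timing game, up to a polynomial factor, in terms of
$$Q_L\triangleq\min_{\mu\ge0}\frac{e^{\mu\rho L}}{Z_L(\mu)}. \tag{7}$$

**Theorem 3.3.** *Let $\mathcal S$ satisfy parts 1 and 2 of Assumption 2.1. Let $\rho\in(0,1)$, and suppose feasible schedules have at most $N\ge1$ points in $(0,L]$.*

*(a) The Gibbs schedule whose parameter attains (7) has outage probability at most $Q_L$ on $(0,L]$, under every causal attack that jams for at most $\rho L$ units of time there.*

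*(b) There is a causal attack on $(0,L]$ that always jams for at most $\rho L$ units of time, switches finitely often, and blocks all points of each fixed feasible schedule with probability at least*
$$\frac{\rho^2}{200N^2}\,Q_L .$$

**Proof.** Part (a) follows from (6) and $J\le\rho L$. For part (b), let $b\triangleq\rho L$ and $\bar\mu\triangleq16N/(\rho^2L)$.

*Step 1: Discretization.* Divide $(0,L]$ into $M$ cells $((j-1)\delta,j\delta]$, where $\delta=L/M$. Let $\mathcal K$ be the family of index sets of cells occupied by feasible schedules. It is closed under taking subsets, and its members have at most $N$ elements. Define
$$\hat Z(\mu)\triangleq\sum_{F\in\mathcal K}(\mu\delta)^{\#F}.$$
Since $\binom Mk\delta^k\le L^k/k!$, the bound (5) also holds for $\hat Z$.

The coefficient of $\mu^k$ in $\hat Z$ is the total volume of disjoint cubes of side $\delta$, each of which meets $S_k(L)$. It is therefore at most the measure of the $\delta$-neighborhood of $S_k(L)$ in the maximum norm. As $\delta\to0$, this measure tends to that of the closure of $S_k(L)$, which equals $|S_k(L)|$. Since $Z_L\ge1$, we can fix $M$ so large that $b'\triangleq b-(N+1)\delta$ satisfies
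$$b'\ge b/2,\qquad\bar\mu(b-b')\le\ln2,\qquad\hat Z\le2Z_L\ \text{ on }[0,\bar\mu]. \tag{8}$$

*Step 2: The attack.* For $1\le j\le M+1$ and $F\subseteq\{1,\dots,j-1\}$, let
$$W_j(F)\triangleq\sum_{G\subseteq\{j,\dots,M\}:\ F\cup G\in\mathcal K}(\mu\delta)^{\#G}.$$
Then $W_1(\emptyset)=\hat Z(\mu)$. For $F\in\mathcal K$, we have $W_j(F)\ge1$ and $W_{M+1}(F)=1$. For $j\le M$,
$$W_j(F)=W_{j+1}(F)+\mu\delta\,W_{j+1}(F\cup\{j\}). \tag{9}$$
For $F\in\mathcal K$ with $F\subseteq\{1,\dots,j-1\}$, set
$$\beta_j(F)\triangleq\frac{W_{j+1}(F\cup\{j\})}{W_j(F)}, \tag{10}$$
and set $\beta_j(F)=0$ for $F\notin\mathcal K$. Closure under subsets gives $W_{j+1}(F\cup\{j\})\le W_{j+1}(F)\le W_j(F)$. Hence $\beta_j(F)\in[0,1]$.

The attacker draws $\mu$ from the exponential distribution with mean $\bar\mu$. It also draws independent uniform variables $\chi_1,\dots,\chi_M$ on $[0,1)$. At the start of cell $j$, it knows the set $F_j$ of earlier occupied cells. If it has already jammed for more than $b-\delta$, it stays silent. Otherwise, it jams those times $t$ in the cell for which either

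- the fractional part of $t/\delta+\chi_j$ is less than $\beta_j(F_j)$, or
- an attempt has occurred in this cell strictly before $t$.

This attack is causal, switches finitely often, and never spends more than $b$. The first rule selects a set of length $\delta\beta_j(F_j)$, which contains any given point of the cell with probability $\beta_j(F_j)$.

*Step 3: Equalization.* Fix a feasible schedule with occupied set $F\in\mathcal K$. Write $F_j=F\cap\{1,\dots,j-1\}$ and $\beta_j=\beta_j(F_j)$, and define
$$\Pi(\mu)\triangleq\prod_{j\in F}\beta_j,\qquad H(\mu)\triangleq\delta\sum_{j\notin F}\beta_j .$$
Both functions are continuous on $[0,\infty)$.

If $H(\mu)\le b'$, the two rules spend at most $b'+N\delta=b-\delta$, so the attacker never falls silent. The schedule is then blocked exactly when the first attempt in each occupied cell is covered by the first rule. Given such a $\mu$, this has probability $\Pi(\mu)$.

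By (9) and (10), the ratio $W_{j+1}(F_{j+1})/W_j(F_j)$ equals $\beta_j$ for $j\in F$ and $1-\mu\delta\beta_j$ for $j\notin F$. Multiplying these positive ratios gives
$$\frac1{\hat Z(\mu)}=\Pi(\mu)\prod_{j\notin F}(1-\mu\delta\beta_j)\le\Pi(\mu)\,e^{-\mu H(\mu)}. \tag{11}$$

*Step 4: A parameter that meets the budget.* Since $\Pi\le1$, (11) and (5) imply $H(\mu)\le2\sqrt{NL/\mu}$ for $\mu>0$. Thus $H(\mu)\le b/2\le b'$ for $\mu\ge\bar\mu$.

Let $\mu_*\in[0,\bar\mu]$ be the smallest nonnegative number such that $H\le b'$ on $[\mu_*,\infty)$. By continuity, either $\mu_*=0$ or $H(\mu_*)=b'$. In both cases, (11) and (8) yield
$$\Pi(\mu_*)\ge\frac{e^{\mu_*b'}}{\hat Z(\mu_*)}\ge\frac{e^{\mu_*b}}{4Z_L(\mu_*)}\ge\frac{Q_L}4. \tag{12}$$

*Step 5: The cost of guessing $\mu_*$.* Regard any of the sums $W_j(\cdot)$ as a function $W(\mu)$. For $s\ge0$, expand
$$((\mu+s)\delta)^{\#G}=\sum_{G'\subseteq G}(\mu\delta)^{\#G'}(s\delta)^{\#(G\setminus G')}.$$
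If $G$ appears in the sum defining $W$, so does every $G'\subseteq G$. Therefore
$$W(\mu)\le W(\mu+s)\le(1+s\delta)^MW(\mu)\le e^{sL}W(\mu).$$
Applying this to the at most $N$ ratios in $\Pi$, we get
$$\Pi(\mu_*+s)\ge e^{-NLs}\,\Pi(\mu_*). \tag{13}$$
By Step 3, (12), and (13), the schedule is blocked with probability at least
$$\int_0^\infty\frac{e^{-(\mu_*+s)/\bar\mu}}{\bar\mu}\,\Pi(\mu_*+s)\,ds\ge\frac{Q_L}{4e(1+NL\bar\mu)}=\frac{Q_L}{4e(1+16N^2/\rho^2)}.$$
Since $68e<200$, this proves (b). ∎

Part (b) also applies to protocols that use acknowledgments. Given the seed, consider the schedule that the protocol produces when all its attempts fail. If the attack blocks this fixed schedule, the protocol follows it and suffers an outage.

**Remark 3.4.** Let $q_k=k!\,|S_k(L)|/L^k$ be the probability that $k$ independent uniform times in $(0,L]$ form a feasible schedule, with $q_0=1$. Then $e^{-\mu\rho L}Z_L(\mu)$ is the average of $q_k/\rho^k$ under the Poisson law with mean $\mu\rho L$. Choosing this mean to be the best $k$, and using $k!\le e\sqrt k\,(k/e)^k$ for $k\geq 1$, we obtain
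$$\min_k\frac{\rho^k}{q_k}\le Q_L\le e\sqrt N\,\min_k\frac{\rho^k}{q_k}.$$
Each attempt thus gains a factor $\rho$, and the predictability caused by the constraint costs a factor $1/q_k$.

### 3.3 The Optimal Outage Exponent

We now use all of Assumption 2.1. Parts 1 and 3 give $Z_{(K+K')\Delta}\le Z_{K\Delta}Z_{K'\Delta}$ for $K,K'\in\mathbb N$. Parts 3 and 4 give $Z_{m(K+g)\Delta}\ge Z_{K\Delta}^m$ for $m\in\mathbb N$. By Fekete's subadditive lemma, the *pressure*
$$\psi(\mu)\triangleq\lim_{K\to\infty}\frac{\ln Z_{K\Delta}(\mu)}{K\Delta}$$
exists, and the two inequalities show that
$$K\Delta\,\psi(\mu)\le\ln Z_{K\Delta}(\mu)\le(K+g)\Delta\,\psi(\mu). \tag{14}$$
Define
$$R(\rho)\triangleq\sup_{\mu\ge0}\{\psi(\mu)-\rho\mu\}. \tag{15}$$
This number is nonnegative, and it is finite by (5). If every one-point schedule is feasible, then $R(\rho)>0$. To see this, use $Z_{K\Delta}\ge1+\mu K\Delta$ in (14), with $K/(K+g)>\rho$ and $\mu$ small.

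We say that a preplanned schedule has *type* $(\mu,\theta,L)$ if it is $(\mu,e^{-\theta L})$-flat in each block $((l-1)L,lL]$, conditionally on its past. For such a schedule, we can apply Lemma 3.2 to successive blocks by conditioning, and then use (2). For any $m$ consecutive blocks, this gives
$$\mathbb P[\text{outage on all }m\text{ blocks}]\le e^{\mu\kappa}\,e^{-(\theta-\rho\mu)mL}. \tag{16}$$

**Theorem 3.5.** *Let Assumption 2.1 hold and let $\rho\in(0,1)$.*

*(a) Let $\gamma<R(\rho)$. For all sufficiently large $K$, there is a feasible schedule of type $(\mu,\theta,(K+g)\Delta)$ with $\theta-\rho\mu>\gamma$. It does not depend on $\kappa$, and it satisfies (16) under every causal attack obeying (2).*

*(b) Let $K\in\mathbb N$ and $L=K\Delta$. There is a causal attack obeying (2) with $\kappa=L/2$ that, for every $m\in\mathbb N$, blocks each fixed feasible schedule throughout $(0,mL]$ with probability at least $e^{-(R(\rho)+\varepsilon_K)mL}$, where*
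$$\varepsilon_K\triangleq\frac1{K\Delta}\Big(\frac{4gN_0}\rho+\ln\frac{200K^2N_0^2}{\rho^2}\Big). \tag{17}$$

**Proof.** (a) Choose $\mu$ with $\psi(\mu)-\rho\mu>\gamma$. In each block of $K+g$ slots, use an independent Gibbs schedule on the first $K$ slots and remain silent in the last $g$. The result is feasible by Assumption 2.1. By (14), it has the stated type with $\theta=\psi(\mu)K/(K+g)$. Now take $K$ large.

(b) Let $N=KN_0$ and let $\mu$ attain (7). Since $Q_L\le1$, (5) gives
$$\mu\rho L\le\ln Z_L(\mu)\le2\sqrt{N\mu L}.$$
Hence $\sqrt{\mu L}\le2\sqrt N/\rho$ and $\ln Z_L(\mu)\le4N/\rho$. The left inequality in (14) then gives $\Delta\psi(\mu)\le4N_0/\rho$, and the right one gives
$$-\ln Q_L\le L\big(\psi(\mu)-\rho\mu\big)+g\Delta\psi(\mu)\le LR(\rho)+4gN_0/\rho .$$

Run independent copies of the attack of Theorem 3.3(b) in successive blocks of length $L$. Each copy succeeds with probability at least $e^{-(R(\rho)+\varepsilon_K)L}$.

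A subinterval of length $\ell$ of one block is jammed for at most $\min\{\ell,\rho L\}\le\rho\ell+\rho(1-\rho)L$. Any interval consists of whole blocks and at most two such pieces. Since $2\rho(1-\rho)\le1/2$, (2) holds with $\kappa=L/2$. ∎

Since $\varepsilon_K\to0$, the number $R(\rho)$ is the supremum of the outage exponents that can be guaranteed for every $\kappa$. We evaluate it for the two most common constraints.

**Example 3.6 (Quota per slot).** Allow at most $d$ attempts per slot. The partition function factorizes over slots, so the exponent is
$$R_d(\rho)=\frac1\Delta\max_{y\ge0}\Big\{\ln\sum_{k=0}^d\frac{y^k}{k!}-\rho y\Big\}. \tag{18}$$
It is attained by independent Gibbs schedules in the individual slots, with $\mu=y/\Delta$. For $d=1$, the maximizer is $y=(1-\rho)/\rho$, and
$$R_1(\rho)=\frac{\ln(1/\rho)-1+\rho}{\Delta}. \tag{19}$$
The optimal schedule *skips each slot with probability $\rho$, and otherwise transmits at a uniform time in the slot*.

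**Example 3.7 (Minimum spacing).** Require consecutive attempts to be at least $\Delta$ apart. This is the hard-rod gas of Tonks (1936). Given $\mu>0$, define $\theta>0$ by $\theta e^{\theta\Delta}=\mu$. Consider a transmitter that waits an exponential time of rate $\theta$, transmits, pauses for $\Delta$, and repeats.

Its density on $S_k(L)$ is $\theta^ke^{-\theta\ell}$, where the total waiting time $\ell$ lies between $L-k\Delta$ and $L-(k-1)\Delta$. Since the total mass is one, $e^{\theta L}\le Z_L(\mu)\le e^{\theta(L+\Delta)}$. Hence $\psi(\mu)=\theta$. Maximizing $\theta-\rho\theta e^{\theta\Delta}$ gives $\theta=(v-1)/\Delta$ and
$$R(\rho)=\frac{(v-1)^2}{v\Delta},\qquad\text{where } ve^{v}=e/\rho. \tag{20}$$

In any later block, $\ell\ge L-(k+1)\Delta$. This renewal schedule therefore has type $(\mu,\theta(1-\Delta/L),L)$ for every $L>\Delta$. It achieves every exponent below (20) by itself.

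## 4 Separate Jamming and Common Jamming

We now return to the network. For $U\subsetneq\mathcal V$ with $0\in U$, the *cut* $\partial U$ is the set of channels that contain a link from $U$ to $\mathcal V\setminus U$. All minima over $U$ range over these sets.

The sufficiency results use the following control law. Follower $i$ stores a time stamp and a sample $(s^i,y^i)$, initially $(0,0)$. The leader's pair at time $t$ is $(t,x^0(t))$. Every message consists of the sender's pair, and a receiving follower keeps the pair with the latest stamp. With the age $\tau^i(t)\triangleq t-s^i(t)$, we set
$$u^i(t)=K_{\mathrm f}\big(x^i(t)-e^{A\tau^i(t)}y^i(t)\big), \tag{21}$$
where $A+BK_{\mathrm f}$ is Hurwitz. Under this law, a causal attacker can compute all states and past messages. Attackers who observe these quantities are therefore covered.

### 4.1 Consensus Under Separate Attacks

Here the signals $a_c$ may differ, and each is limited only by (2). We first bound the age.

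**Lemma 4.1.** *Let the channels use independent schedules of types $(\mu_c,\theta_c,L)$, and let*
$$0<\gamma<\min_U\sum_{c\in\partial U}(\theta_c-\rho_c\mu_c).$$
*For every $\kappa$ there is $C_\kappa$ such that, under every causal attack obeying (2),*
$$\mathbb P[\tau^i(t)\ge r]\le C_\kappa e^{-\gamma r},\qquad t,r\ge0,\quad i=1,\dots,n. \tag{22}$$

The proof is in Appendix B. Let $R^c$ be the function (15) for channel $c$, and define
$$\Gamma\triangleq\min_U\sum_{c\in\partial U}R^c(\rho_c). \tag{23}$$
Let $\bar\varepsilon_K$ be the sum of the numbers (17) over all channels.

**Theorem 4.2.** *Consider the system (1) under Assumptions 2.1 and 2.2, and let $p\ge1$. A protocol achieving $p$th moment consensus exists if and only if*
$$p\alpha<\Gamma .$$
*In that case, (21) with independent preplanned schedules is such a protocol.*

*Moreover, if $p\alpha>\Gamma+\bar\varepsilon_K$, there is a single causal attack with $\kappa=K\Delta/2$ under which every protocol has an unbounded $p$th moment of the tracking error, for some initial state and $w=0$.*

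**Proof.** *Sufficiency.* Choose $\bar\alpha>\alpha$ and $\gamma$ with $p\bar\alpha<\gamma<\Gamma$. By Theorem 3.5(a), with a common large $K$, there are independent feasible schedules to which Lemma 4.1 applies. Choose $C_0$ with $\|e^{At}\|\le C_0e^{\bar\alpha t}$ for $t\ge0$.

Follower $i$ has received no sample of the leader exactly when $\tau^i(t)=t$. The prediction error $z^i\triangleq x^0-e^{A\tau^i}y^i$ therefore satisfies
$$\|z^i(t)\|\le C_0e^{\bar\alpha t}\|x^0(0)\|\,\mathbb 1[\tau^i(t)=t]+\frac{C_0}{\bar\alpha}\,e^{\bar\alpha\tau^i(t)}\|w\|_\infty .$$
By (22) and $p\bar\alpha<\gamma$, there is $C'_\kappa$ with
$$\mathbb E[\|z^i(t)\|^p]^{1/p}\le C'_\kappa\big(e^{-(\gamma/p-\bar\alpha)t}\|x(0)\|+\|w\|_\infty\big).$$
The tracking error obeys
$$\tfrac{d}{dt}(x^i-x^0)=(A+BK_{\mathrm f})(x^i-x^0)+BK_{\mathrm f}z^i+w^i-w^0 .$$
Variation of constants and Minkowski's integral inequality now give (3). The rate $\lambda$ depends only on $p$, $\gamma-p\bar\alpha$, and $A+BK_{\mathrm f}$.

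*Necessity.* Let $U$ attain (23), and fix $i\notin U$ and $K\in\mathbb N$. Attack the channels of $\partial U$ independently as in Theorem 3.5(b), and leave the others free. Take any protocol. Let $w=0$, let the followers start at zero, and let $x^0(0)=\pm v$ for a unit vector $v$. Put $T=mK\Delta$.

Fix the seed $\xi$ and the sign. Define the *reference run* to be the run in which all attempts on $\partial U$ fail and all other attempts succeed. Its schedules are deterministic and feasible.

Suppose that the attack, when applied to these schedules, blocks all attempts on $\partial U$ up to time $T$. By induction over the finitely many attempt times, the actual run then agrees with the reference run up to $T$. By Theorem 3.5(b), this happens with conditional probability at least $e^{-(\Gamma+\bar\varepsilon_K)T}$.

In the reference run, agents outside $U$ receive messages only through channels outside $\partial U$. If such a channel has a link that ends outside $U$, that link also starts outside $U$, so the owner is outside $U$ as well. The outcomes of all attempts are fixed in advance. Hence the state $X(\xi)$ of agent $i$ at time $T$ in the reference run does not depend on the sign.

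By convexity,
$$\|X-e^{AT}v\|^p+\|X+e^{AT}v\|^p\ge2\|e^{AT}v\|^p .$$
Since $\|e^{AT}\|\ge e^{\alpha T}$, some coordinate vector $v$ satisfies $\|e^{AT}v\|\ge e^{\alpha T}/\sqrt{n_x}$. Averaging over $\xi$ and the two signs, we obtain
$$\max_{x^0(0)}\mathbb E\big[\|x^i(T)-x^0(T)\|^p\big]\ge n_x^{-p/2}\,e^{(p\alpha-\Gamma-\bar\varepsilon_K)T}, \tag{24}$$
where the maximum is over the $2n_x$ signed coordinate vectors.

If $p\alpha\ge\Gamma$ and (3) holds with rate $\lambda$, choose $K$ with $\bar\varepsilon_K<\lambda$. Then (24) contradicts (3) as $m\to\infty$. Finally, one initial state attains the maximum in (24) for infinitely many $m$, which proves the last claim. ∎

The protocol in the first half of the proof uses neither shared randomness nor acknowledgments. The second half allows both, as well as nonlinear control and state-dependent attempt times. None of these raises the threshold. Knowledge of $\kappa$ can raise it by at most $O(\ln\kappa/\kappa)$ as $\kappa\to\infty$, by (17).

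### 4.2 Consensus Under a Common Attack

Cetinkaya et al. (2020) consider one attacker who jams all channels together. In our notation, $a_c=a$ and $\rho_c=\rho$ for all $c$. In this subsection, Definition 2.3 is restricted to such attacks, and every follower is assumed to be reachable from the leader.

In a *polling network*, there is one channel for each follower $i$. It is owned by $i$ and consists of all links into $i$. In a *point-to-point network*, every channel is a single link.

**Theorem 4.3.** *Consider the system (1) under Assumptions 2.1 and 2.2 with a common attack, and let $p\ge1$.*

*(a) In a polling network, $p$th moment consensus is achievable if and only if $p\alpha<\min_cR^c(\rho)$.*

*(b) In a point-to-point network with at most one attempt per slot on each link, let $d\triangleq\min_U\#\partial U$. Then $p$th moment consensus is achievable with preplanned schedules if and only if $p\alpha<R_d(\rho)$, where $R_d$ is given by (18).*

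**Proof.** (a) Every cut is nonempty, and the cut of $\mathcal V\setminus\{i\}$ consists of the channel of $i$. Hence $\Gamma=\min_cR^c(\rho)$, and sufficiency follows from Theorem 4.2.

For necessity, let $i$ own a minimizing channel. Use the attack of Theorem 3.5(b) against that channel as the common signal. While its attempts fail, agent $i$ receives nothing. Its schedule and state then depend only on $\xi$, whatever happens on the other channels. The derivation of (24) applies unchanged.

(b) Edmonds' theorem (Edmonds, 1973) states that if at least $d$ links leave every set $U$ with $0\in U\subsetneq\mathcal V$, then there are $d$ link-disjoint spanning trees directed away from $0$. From the shared seed, draw one master schedule as in Example 3.6 with quota $d$. At its $k$th point in a slot, all links of the $k$th tree make an attempt. Each link is used at most once per slot.

The past attempts on all links are determined by the past of the master schedule. The attack is therefore causal with respect to that schedule. Each tree meets every cut, so an outage of a whole cut during a slot implies that all master points in that slot are jammed. The proof of Lemma 4.1 thus applies with every cut replaced by the single master schedule. It gives (22) for every $0<\gamma<R_d(\rho)$, and (3) follows as in Theorem 4.2.

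For necessity, take a cut $\partial U$ with $d$ links. The union of their schedules has at most $d$ points per slot. Apply Theorem 3.5(b) to this union. Since the schedules are preplanned, all attempt times and outcomes are functions of $(\xi,\zeta)$. The event that the union is blocked up to $T$ therefore does not depend on $x^0(0)$. On this event, neither do the states outside $U$. The convexity argument gives (24) with $R_d(\rho)$ in place of $\Gamma$ and the corresponding $\varepsilon_K$ in place of $\bar\varepsilon_K$. The conclusion follows as before. ∎

For $d\ge2$ and $y>0$, we have $\sum_{k\le d}y^k/k!>(1+y/d)^d$. Hence $R_d(\rho)>dR_1(\rho)$, and a common attacker is strictly weaker than separate attackers with the same duty ratio.

The next result shows that the choice of distribution matters. Its attack is a version of the communication-aware attack of Cetinkaya et al. (2020), aimed at a single agent.

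**Proposition 4.4.** *In a polling network, suppose some follower makes exactly one attempt in every slot, at independent uniform times. If $\rho\ge1/2$, no positive outage exponent holds on its channel for all $\kappa$. If also $\alpha>0$, then for every $p\ge1$ and all sufficiently large $\kappa$, a causal attack obeying (2) makes the $p$th moment of its tracking error unbounded for some initial state, whatever the control law.*

**Proof.** Use blocks of length $L=K\Delta$. In each slot, jam from the start of the slot up to and including the follower's attempt. Stop for the rest of the block once $\rho L$ has been spent. As in Theorem 3.5(b), (2) holds with $\kappa=L/2$.

The time needed to block all attempts in a block is a sum of $K$ independent uniform variables on $(0,\Delta)$. Its law is continuous and symmetric about $L/2\le\rho L$. An outage on $(0,mL]$ therefore has probability at least $2^{-m}$. The outage exponent is at most $(\ln2)/L$, which tends to zero as $K\to\infty$. Once $(\ln2)/L<p\alpha$, the necessity argument for preplanned schedules in Theorem 4.3(b) gives an unbounded moment. ∎

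This is consistent with the almost sure results of Cetinkaya et al. (2020), which concern integrators and need only infinitely many successes.

## 5 Numerical Examples

The values below are evaluations of the preceding formulas and bounds.

### 5.1 Consensus Thresholds

Table 1 lists the critical value of $p\alpha\Delta$ in four settings. The last two rows refer to point-to-point networks with minimum cut $d=2$ and at most one attempt per slot on each link.

**Table 1.** Critical values of $p\alpha\Delta$.

| Setting | $\rho=0.2$ | $\rho=0.5$ | $\rho=0.8$ |
|---|---|---|---|
| Polling, minimum spacing $\Delta$ | 0.459 | 0.102 | 0.0118 |
| Polling, at most one attempt per slot | 0.809 | 0.193 | 0.0231 |
| $d=2$, separate attacks | 1.619 | 0.386 | 0.0463 |
| $d=2$, common attack, preplanned schedules | 2.122 | 0.644 | 0.116 |

The first two rows allow the same long-run transmission rate, yet their thresholds differ by a factor close to two. The rate alone therefore does not determine the resilience of a channel.

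### 5.2 Uniform and Gibbs Schedules

Take $\Delta=0.001$, $\rho=0.8$, and $\kappa=0.2$, as in the communication-aware example of Cetinkaya et al. (2020). Consider one polling agent on the interval $(0,4]$.

Against the uniform schedule, the attack of Proposition 4.4 is admissible with $K=400$. By Hoeffding's inequality, it fails in a given block with probability at most $e^{-2\cdot400\cdot0.3^2}=e^{-72}$. The probability that *any* of the agent's 4000 attempts succeeds is thus below $10^{-30}$.

The Gibbs schedule has $\mu=250$ and uses only one slot in five on average. Its exponent is $R_1(0.8)\approx23.14$. By (16), under every admissible causal attack, the probability that *no* attempt succeeds is at most $e^{50-4R_1(0.8)}<10^{-18}$. If all followers use this schedule with (21), mean-square consensus holds whenever $\alpha<11.57$.

## 6 Conclusion

We determined, up to a polynomial factor, the minimax outage probability of a constrained transmitter facing a causal, duration-limited jammer. It is achieved by a Poisson process conditioned on the timing constraint. The resulting exponents give a necessary and sufficient cut condition for moment consensus of unstable agents under separate attacks, and exact thresholds in two settings with a common attack.

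For a fixed burst allowance $\kappa$, our bounds locate the threshold only to within $O(\ln\kappa/\kappa)$. We have not treated quantized packets, packets of positive length, or constraints that couple different channels. Whether schedules that react to earlier outcomes can improve on Theorem 4.3(b) also remains open.

## Appendix A. Proof of Lemma 3.2

Condition on $\zeta$ and on the schedules outside $\mathcal D$. Each $a_c(t)$ becomes a deterministic function $a_c(t,\eta)$ of the list $\eta$ of times and channels of the attempts on $\mathcal D$ before $t$. Put $\nu\triangleq\sum_{c\in\mathcal D}\mu_ca_c$.

Almost surely, no two attempts on $\mathcal D$ are simultaneous. By independence and flatness, the left side of (6) is at most $\Phi\prod_{c\in\mathcal D}h_c$, where
$$\Phi\triangleq\sum_{k\ge0}\ \sum_{c_1,\dots,c_k\in\mathcal D}\ \int_{0<t_1<\dots<t_k\le L}\Big(\prod_{l=1}^k\mu_{c_l}a_{c_l}(t_l)\Big)e^{-\int_0^L\nu(r)\,dr}\,dt_1\cdots dt_k .$$
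Here $a_c$ and $\nu$ are evaluated along the list $(t_1,c_1),\dots,(t_k,c_k)$. It remains to show that $\Phi\le1$.

Let $\eta$ be a list with last time $s$, where $s=0$ if the list is empty. Let $\Phi_m(\eta)$ be the same expression on $(s,L]$, with past $\eta$ and with the sum restricted to $k\le m$. Set $\Phi_{-1}=0$. Separating the first attempt after $s$ gives
$$\Phi_m(\eta)=e^{-\int_s^L\nu(r,\eta)dr}+\sum_{c\in\mathcal D}\int_s^L\mu_ca_c(t,\eta)\,e^{-\int_s^t\nu(r,\eta)dr}\,\Phi_{m-1}\big(\eta,(t,c)\big)\,dt .$$
If $\Phi_{m-1}\le1$ for all lists, the second term is at most $1-e^{-\int_s^L\nu(r,\eta)dr}$. By induction, $\Phi_m\le1$ for every $m$. Monotone convergence gives $\Phi\le1$. ∎

## Appendix B. Proof of Lemma 4.1

Let $\gamma'\triangleq\min_U\sum_{c\in\partial U}(\theta_c-\rho_c\mu_c)$, so that $\gamma'>\gamma$, and let $\hat\mu\triangleq\sum_{c\in\mathcal C}\mu_c$. Consider $m$ consecutive blocks, numbered $1,\dots,m$.

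Set $U_0=\{0\}$. Obtain $U_l$ from $U_{l-1}$ by adding every agent that receives a message from $U_{l-1}$ during block $l$. At the end of block $l$, every follower in $U_l$ holds a sample taken after the start of block 1.

Fix a deterministic chain $\{0\}=V_0\subseteq\dots\subseteq V_m\ne\mathcal V$, and let $I\triangleq\{l:V_l=V_{l-1}\}$. The chain takes at most $n$ values. Hence $\#I\ge m-n$, and $I$ is a union of at most $n$ runs of consecutive indices, with $V_l$ constant on each run.

Let $J_{c,l}$ be the jamming time on channel $c$ in block $l$. Applying (2) to each run gives
$$\sum_{l\in I}\sum_{c\in\partial V_l}\mu_cJ_{c,l}\le n\kappa\hat\mu+L\sum_{l\in I}\sum_{c\in\partial V_l}\rho_c\mu_c. \tag{B.1}$$
For $l\in I$, define
$$Y_l\triangleq\mathbb 1[\text{all }c\in\partial V_l\text{ are in outage on block }l]\;e^{-\sum_{c\in\partial V_l}\mu_cJ_{c,l}} .$$
By Lemma 3.2, the conditional expectation of $Y_l$, given $\zeta$ and all attempts before block $l$, is at most $\exp(-L\sum_{c\in\partial V_l}\theta_c)$. Successive conditioning yields
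$$\mathbb E\Big[\prod_{l\in I}Y_l\Big]\le\exp\Big(-L\sum_{l\in I}\sum_{c\in\partial V_l}\theta_c\Big). \tag{B.2}$$

On the event that $U_l=V_l$ for all $l$, every indicator in this product equals one. By (B.1) and (B.2), this event has probability at most $e^{n\kappa\hat\mu-\gamma'L(m-n)}$. A chain is determined by the block, if any, in which each follower joins, so there are at most $(m+1)^n$ chains. Therefore
$$\mathbb P[U_m\ne\mathcal V]\le(m+1)^n\,e^{n\kappa\hat\mu-\gamma'L(m-n)}. \tag{B.3}$$

Since $\tau^i(t)\le t$, it suffices to prove (22) for $r\le t$. Apply (B.3) to the $m$ complete blocks contained in $(t-r,t]$, where $r/L-2\le m\le r/L$. For $m\ge1$, the event $U_m=\mathcal V$ implies $\tau^i(t)<r$. Since $\gamma'>\gamma$, the polynomial factor in (B.3) and the case $m=0$ can be absorbed into $C_\kappa$. This proves (22). ∎
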